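\documentclass[11pt,a4paper]{article}
\usepackage[a4paper,total={5.8in,9in}]{geometry}
\usepackage{amsmath,amssymb,amsthm,xspace,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}{Claim}

\newcommand{\eps}{\varepsilon}
\newcommand{\E}{\mathbb{E}}
\newcommand{\pE}{\widetilde{\mathbb{E}}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calG}{\mathcal{G}}
\newcommand{\calR}{\mathcal{R}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\val}{\mathsf{val}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\clip}{\mathsf{clip}}
\newcommand{\err}{\mathsf{err}}
\newcommand{\gain}{\mathsf{gain}}
\newcommand{\sgn}{\mathsf{sign}}
\newcommand{\cc}{\textsc{Correlation Clustering}\xspace}
\newcommand{\mc}{\textsc{Max-Cut}\xspace}

\begin{document}
\title{Tight Bounds for Correlated Rounding and Dense CSPs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

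\begin{abstract}
A dense constraint satisfaction problem with binary constraints and alphabet size $q$ can be approximated within an additive $\eps$ by $O(\log q/\eps^2)$ rounds of the Sherali-Adams hierarchy, or by sampling in time $2^{O(\log^2 q/\eps^2)}$. The first bound comes from \emph{correlated rounding}, the tool with which Cohen-Addad, Lee, and Newman broke the factor $2$ for \cc. The known lower bounds on the number of Sum-of-Squares levels, and on the exponent of the running time, grow only linearly in $1/\eps$.

We show that both upper bounds are optimal, in $q$ and $\eps$ simultaneously. The Sum-of-Squares hierarchy needs $\Omega(\log q/\eps^2)$ levels, and under Gap-ETH every algorithm needs time $2^{\Omega(\log^2q/\eps^2)}$. In particular, the $2^{O(1/\eps^2)}$ approximation schemes for dense \mc and for \cc with two clusters are optimal, and no procedure improves on the $O(1/\sqrt r)$ error of correlated rounding. The main new tool carries Sum-of-Squares lower bounds of linear degree through reductions in which each new variable depends on \emph{all} of the old ones.
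\end{abstract}

\section{Introduction}

Constraint satisfaction problems (CSPs) become much easier to approximate when every pair of variables carries a constraint. Approximation schemes for such instances go back to Arora, Karger, and Karpinski~\cite{AKK99} and Fernandez de la Vega~\cite{Fer96}. A standard model for them is the \emph{free game}~\cite{AIM14}. Two players receive independent uniformly random questions, each gives one of $q$ answers, and they earn a payoff in $[0,1]$. The value $\val(\calG)$ of a game $\calG$ is the largest expected payoff. Equivalently, $\calG$ is a CSP on a complete bipartite graph.

There are two general ways to estimate the value within an additive $\eps$. One samples $O(\log q/\eps^2)$ questions and tries all answers to them, which takes time $2^{O(\log^2q/\eps^2)}|\calG|^{O(1)}$. For dense \mc, the dependence $2^{\widetilde O(1/\eps^2)}$ is due to Frieze and Kannan~\cite{FK99}, and Mathieu and Schudy~\cite{MS08} obtained $2^{O(1/\eps^2)}$. The other way solves $r$ rounds of the Sherali-Adams hierarchy, conditions on a few variables, and rounds the rest independently. This \emph{correlated rounding}~\cite{BRS11,GS11,RT12} has error $O(\sqrt{\log q/r})$~\cite{BH13,YZ14}.

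Cohen-Addad, Lee, and Newman~\cite{CLN22} brought correlated rounding to \cc. Given a solution $y$ to $r$ rounds of Sherali-Adams and a pivot $p$, they consider the set $I_p$ of $+$neighbors $v$ of $p$ with $0.1<y_{pv}<0.9$, and sample $S'\subseteq I_p$ such that
\begin{equation}\label{eq:cr}
\E_{u,v\in I_p}\big|\Pr[u,v\in S']-y_{puv}\big|\le\eps_r=O(1/\sqrt r).
\end{equation}
Here $y_{pv}$ and $y_{puv}$ are the local probabilities that the listed vertices share a cluster. The rate in~\eqref{eq:cr} is why their $(1.994+\eps)$-approximation uses $O(1/\eps^2)$ rounds, and they observe that their algorithm would simplify if $\eps_r$ vanished. Coping with this error led to preclustering~\cite{CLLN23} and then to the cluster LP~\cite{CCL24}.

To our knowledge, it has remained open whether the square in $1/\eps^2$ is necessary. A hard sparse instance with $n$ variables, viewed as a dense one, has a gap of order $1/n$. This gives only $\Omega(1/\eps)$ levels and time $2^{\Omega(1/\eps)}$. For games of size $N$, Aaronson, Impagliazzo, and Moshkovitz~\cite{AIM14} proved the upper bound $N^{O(\eps^{-2}\log N)}$ and, under ETH, the lower bound $N^{\widetilde\Omega(\eps^{-1}\log N)}$. Moreover, $O(\log q/\eps)$ rounds do suffice to tell value $1$ from value $1-\eps$~\cite{MR17}. So one could hope that a better rounding, a semidefinite hierarchy, or a different algorithm achieves linear dependence in general. We rule out all three.

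\begin{theorem}\label{thm:main}
\leavevmode
\begin{enumerate}
\item There is $c>0$ such that for every $q\ge2$ and $\eps\in(0,c]$, some free game $\calG$ with at most $q$ answers per question has Sum-of-Squares value at least $\val(\calG)+\eps$ at level $\lfloor c\log q/\eps^2\rfloor$.
\item Assume Gap-ETH. There is $c>0$ such that no randomized algorithm estimates $\val(\calG)$ within an additive $\eps$ in time $2^{c\log^2q/\eps^2}|\calG|^{O(1)}$. The same $c$ works when $q\ge2$ is fixed, and when $\eps\in(0,c]$ is fixed.
\end{enumerate}
\end{theorem}

For fixed $\eps$ our games have size $N=q^{2+o(1)}$, so the second bound reads $N^{\Omega(\eps^{-2}\log N)}$ and matches the algorithm of~\cite{AIM14}. The case $q=2$ carries over to unweighted graphs.

\begin{theorem}\label{thm:graphs}
Consider estimating one of the following within relative error $\eps$:
\begin{enumerate}
\item[(a)] the maximum cut of a $(|V|/2)$-regular graph;
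\item[(b)] for \cc on a complete graph, the minimum number of disagreements with two clusters, or the maximum number of agreements with any number of clusters;
\item[(c)] the value of the cluster LP.
\end{enumerate}
Under Gap-ETH, none of these can be done in time $2^{o(1/\eps^2)}|V|^{O(1)}$. Unconditionally, the Sum-of-Squares hierarchy needs $\Omega(1/\eps^2)$ levels to prove a bound that is within relative error $\eps$ of the quantity in question.
\end{theorem}

This matches the schemes for \mc~\cite{MS08} and for two clusters~\cite{KS09}. For agreements it is tight up to a logarithm in the exponent, since $O(1/\eps)$ clusters suffice~\cite{BBC04,Yar14}. The same instances determine the best possible rate in~\eqref{eq:cr}.

\begin{theorem}\label{thm:rounding}
For every $r\ge3$ there are a \cc instance, a solution $y$ to $r$ rounds of Sherali-Adams, and a pivot $p$, such that the left-hand side of~\eqref{eq:cr} is $\Omega(1/\sqrt r)$ for every random set $S'\subseteq I_p$. The solution is feasible even for level $r$ of Sum-of-Squares.
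\end{theorem}

These results concern the cost of accuracy. They do not change the best approximation ratio for \cc, nor do they say that a particular constant ratio needs $1/\eps^2$ rounds. The proofs rest on two techniques.

\begin{itemize}
\item We start from the problem of deciding whether a subspace of $\R^n$ contains a $\pm1$ vector, and multiply its projector by a Gaussian matrix. This preserves the gap while spreading the instance over all pairs of variables, so that the normalized gap is of order $1/\sqrt n$ rather than $1/n$. We then group the variables into blocks of size $k=\log q$. The interaction of two blocks has $k^2$ terms but typical size $k$. Clipping it at that scale is harmless for every assignment, and it raises the gap to $k/\sqrt n$. See Sections~\ref{sec:reduction} and~\ref{sec:analysis}.

\item Sum-of-Squares lower bounds usually pass through a reduction because each new variable is a low-degree function of the old ones~\cite{Tul09}. Our new variables are thresholds of dense linear forms, so this argument is unavailable. We let them be random bits whose biases are \emph{trigonometric} polynomials of the forms. The frequencies in a product of $d$ such biases add up in Euclidean norm. The product is therefore exponentially close to a polynomial of degree $\gamma n$, as long as $d$ is a small enough multiple of $n$. See Lemma~\ref{lem:lift} and Section~\ref{sec:lift}.
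\end{itemize}

\subsection{Further Related Work}

The closest work on the rounding error is by Jain, Koehler, and Risteski~\cite{JKR19}. They refuted a conjecture from~\cite{AO15} by showing that conditioning on $r$ variables can leave average covariance $\Omega(1/\sqrt r)$. Their example is a true distribution, so it limits the conditioning procedure but not the relaxation. Manurangsi and Raghavendra~\cite{MR17} gave nearly tight trade-offs for dense CSPs when the approximation ratio is large, using the birthday repetition of~\cite{AIM14}. For the Sherrington-Kirkpatrick model, a gap of order $n^{3/2}$ is known to survive $n^\delta$ levels of Sum-of-Squares for a small $\delta>0$~\cite{GJJPR20}. Our instances have a gap of the same order at $\Omega(n)$ levels, but they are not uniformly random. The sample complexity of dense \mc, which is a different resource, is studied in~\cite{BK26}.

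The embedding of $\ell_2$ into $\ell_1$ by a random matrix is classical~\cite{FLM77}. Its use in hardness proofs comes from work on lattices~\cite{RR06} and matrix norms~\cite{BGGLT19}. What we add to it is control of the individual payoffs, and the transfer to Sum-of-Squares. We remove weights by copying variables and drawing random signs, in the spirit of Ailon and Alon~\cite{AA07}, and we use the doubling of variables from Alon and Naor~\cite{AN06}.

For \cc, Garc\'ia-Soriano and Schohn~\cite{GS26} approximate the cluster LP in time $2^{\mathrm{poly}(1/\eps)}|V|^{O(1)}$ and show that solving it exactly is NP-hard. Azizeddin and Kipouridis~\cite{AK26} show that its integrality gap is $4/3$, and obtain a slightly smaller ratio with a semidefinite program.

\section{Preliminaries}

We write $\log$ for the binary logarithm, and $\|\cdot\|$ for the Euclidean norm of a vector or the operator norm of a matrix.

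An instance of \cc is a complete graph on $V$ whose edges are split into $E^+$ and $E^-$. A partition of $V$ \emph{disagrees} with the $+$edges that it cuts and the $-$edges that it does not cut, and it \emph{agrees} with all other edges. The \emph{cluster LP}~\cite{CCL24} has a weight $\lambda_C\ge0$ for each nonempty $C\subseteq V$, with $\sum_{C\ni v}\lambda_C=1$ for every $v$. Writing $y_{uv}=\sum_{C\ni u,v}\lambda_C$, it minimizes $\sum_{uv\in E^+}(1-y_{uv})+\sum_{uv\in E^-}y_{uv}$.

We use the randomized form of \emph{Gap-ETH}~\cite{Din16,MR17}. It asserts that there are $\delta,\Delta>0$ for which the following task has no randomized algorithm with running time $O(2^{\delta m})$. Given a 3-CNF formula with $m$ clauses and at most $\Delta$ occurrences of each variable, decide whether it is satisfiable or every assignment violates at least $\delta m$ clauses. The bound on occurrences is without loss of generality~\cite{PY91}. Under randomized ETH, the same statement holds with $m/\mathrm{polylog}\,m$ in the exponent~\cite{Din07}. Our time bounds therefore hold under that assumption too, with the exponent divided by a power of its own logarithm.

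For comparison, we recall the sampling algorithm. Draw $s$ questions of the first player and try all $q^s$ ways to answer them. For each, let the second player respond optimally to the sample, and let the first player respond optimally to the second. When the sample is answered as in an optimal strategy, the expected loss on each question of the second player is at most the expected maximum of $q$ centered empirical means. This is at most $\sqrt{\ln q/(2s)}$, so $s=O(\log q/\eps^2)$ suffices.

\subsection{The Sum-of-Squares Relaxation}

Call a function of a solution \emph{$r$-local} if it is a sum of functions, each depending only on the restriction of the solution to $r$ vertices or questions. A \emph{level-$r$ pseudo-expectation} is a linear functional $\pE$ on $2r$-local functions such that $\pE[1]=1$ and $\pE[f^2]\ge0$ for every $r$-local $f$. The level-$r$ relaxation optimizes the objective over such functionals.

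An indicator function is its own square. So on every set of $r$ vertices, $\pE$ agrees with a true distribution. These distributions are consistent and form a solution to $r$ rounds of Sherali-Adams.

On the cube $\{\pm1\}^n$, the $r$-local functions are the polynomials of degree at most $r$. Write $x^U=\prod_{j\in U}x_j$. Cauchy-Schwarz gives $|\pE[x^U]|\le1$ for $|U|\le2r$. We extend $\pE$ to \emph{all} functions on the cube by setting $\pE[x^U]=0$ for $|U|>2r$. For a real or complex function $f=\sum_U\hat f(U)x^U$, let $\|f\|_*=\sum_U|\hat f(U)|$. Then
\begin{equation}\label{eq:norm}
|\pE[f]|\le\|f\|_*\le2^{n/2}\big(\E_x|f(x)|^2\big)^{1/2},
\qquad \|fg\|_*\le\|f\|_*\|g\|_*,
\end{equation}
where $x$ is uniform. A real linear form $\ell$ satisfies $\|\ell\|_*=\max_{x\in\{\pm1\}^n}|\ell(x)|$.

\subsection{The Starting Problem}

Let $W\subseteq\R^n$ be a subspace given by linear equations with bounded integer coefficients, and let $P$ be the orthogonal projector onto $W$. Call $W$ \emph{satisfiable} if it contains a vector of $\{\pm1\}^n$. Call it \emph{$\gamma$-far} if $\|Px\|\le(1-\gamma)\sqrt n$ for all $x\in\{\pm1\}^n$. The next lemma recasts known hardness results. Its proof is in Section~\ref{sec:start}.

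\begin{lemma}\label{lem:start}
\leavevmode
\begin{enumerate}
\item There is $\gamma>0$ such that for every large $n$, some $\gamma$-far subspace of $\R^n$ has a level-$\lfloor\gamma n\rfloor$ pseudo-expectation on $\{\pm1\}^n$ with $\pE[x^\top Px]=n$.
\item Under Gap-ETH, there is $\gamma>0$ such that no randomized algorithm distinguishes satisfiable from $\gamma$-far subspaces in time $O(2^{\gamma n})$.
\end{enumerate}
\end{lemma}

\section{Reduction}\label{sec:reduction}

Fix $\gamma\in(0,1)$, and put
\[
\eta=\gamma/20,\qquad K=\lceil4/\eta^2\rceil,\qquad M=Kn,\qquad \kappa=\sqrt{2/\pi}.
\]
A further constant $L=L(\gamma)$ is specified in Section~\ref{sec:clip}. Let $\clip(\tau)$ be the point of $[-L,L]$ closest to $\tau$. Throughout, $n$ is sufficiently large in terms of $\gamma$.

We first give the intuition. For a Gaussian matrix $G$ with $M$ rows,
\[
\max_{y\in\{\pm1\}^M}y^\top GPx=\|GPx\|_1\approx\kappa M\|Px\|.
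\]
So a player who chooses $y$ measures the length of $Px$. The optimum has order $n^{3/2}$, and it drops by a constant fraction when $W$ is far. On the other hand, each entry of $GP$ has variance at most $1$. The reduction turns this bilinear form into a game with bounded payoffs.

\medskip
\noindent\textbf{Reduction.} The input is a projector $P$ and an integer $1\le k\le\sqrt n$.
\begin{enumerate}
\item Draw $G\in\R^{M\times n}$ with independent standard Gaussian entries.
\item Split $[M]$ into $\lceil M/k\rceil$ \emph{row blocks} and $[n]$ into $\lceil n/k\rceil$ \emph{column blocks}, each of size at most $k$.
\item The first player receives a row block $S$ and answers $y_S\in\{\pm1\}^S$. The second receives a column block $T$ and answers $x_T\in\{\pm1\}^T$.
\item Padding both answers with zeros, define the payoff to be
\[
\frac12+\frac{\clip(\tau_{ST})}{2L},\qquad\text{where}\quad\tau_{ST}=\frac1k\,y_S^\top GPx_T.
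\]
\end{enumerate}

The game $\calG$ has at most $2^k$ answers per question, and it can be written down in time $4^k n^{O(1)}=2^{O(\sqrt n)}$. We ignore numerical precision, since $O(\log n)$ bits determine all payoffs within $1/n$, which is negligible next to the gap below.

\begin{lemma}\label{lem:reduction}
There are $\alpha,\beta>0$ depending only on $\gamma$, and an explicit threshold $\theta=\theta(\gamma,n,k)$, with the following properties.
\begin{enumerate}
\item If $W$ is satisfiable, then $\val(\calG)\ge\theta+\beta k/\sqrt n$ with probability $1-o(1)$.
\item If $W$ is $\gamma$-far, then $\val(\calG)\le\theta$ with probability $1-o(1)$.
\item Suppose that $W$ is $\gamma$-far and has a level-$\lfloor\gamma n\rfloor$ pseudo-expectation with $\pE[x^\top Px]=n$. Then for some $G$ we have $\val(\calG)\le\theta$, while the relaxation of level $\lfloor\alpha n/k\rfloor$ has value at least $\theta+\beta k/\sqrt n$.
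\end{enumerate}
\end{lemma}

\section{Analysis}\label{sec:analysis}

In this section we prove Lemma~\ref{lem:reduction} and deduce Theorem~\ref{thm:main}.

\subsection{Setup and the Unclipped Objective}

A pair of strategies is a pair $(x,y)\in\{\pm1\}^n\times\{\pm1\}^M$. Define the normalized objective and its unclipped version by
\[
\Phi(x,y)=\frac{k}{M\sqrt n}\sum_{S,T}\clip(\tau_{ST}),\qquad
\Phi^\circ(x,y)=\frac{k}{M\sqrt n}\sum_{S,T}\tau_{ST}=\frac{y^\top GPx}{M\sqrt n}.
\]
Let $Q\le4Mn/k^2$ be the number of pairs $(S,T)$. The expected payoff of $(x,y)$ is
\begin{equation}\label{eq:payoff}
\frac12+\sigma\,\Phi(x,y),\qquad\text{where}\quad\sigma=\frac{M\sqrt n}{2LQk}\ge\frac{k}{8L\sqrt n}.
\end{equation}

\begin{lemma}\label{lem:ideal}
With probability at least $1-3e^{-n}$, we have $\|G\|\le3\sqrt M$ and
\[
\Big|\max_y\Phi^\circ(x,y)-\kappa\frac{\|Px\|}{\sqrt n}\Big|\le\eta\qquad\text{for all }x\in\{\pm1\}^n.
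\]
\end{lemma}

\begin{proof}
Fix $x$. The function $G\mapsto\|GPx\|_1$ has mean $\kappa M\|Px\|$ and is $\sqrt{Mn}$-Lipschitz in the Frobenius norm. By Gaussian concentration, it deviates from its mean by more than $\eta M\sqrt n$ with probability at most $2e^{-\eta^2M/2}\le2e^{-2n}$. A union bound over $x$ gives $2e^{-n}$. For the operator norm, apply the standard bound $\Pr[\|G\|>\sqrt M+\sqrt n+t]\le e^{-t^2/2}$ with $t=\sqrt M$.
\end{proof}

\subsection{Handling Pseudo-Expectations}\label{sec:pseudo}

Let $g_i$ be the $i$-th row of $G$, and let $t_i(x)=\langle g_i,x\rangle/\sqrt n$. For a true vector $x\in W$, the best answer $y_i$ is the sign of $t_i(x)$. We replace the sign by a real periodic trigonometric polynomial $\varphi$ such that
\[
|\varphi|\le1\quad\text{and}\quad\kappa_\varphi:=\E_{t\sim N(0,1)}[t\,\varphi(t)]\ge\kappa-\eta.
\]
To obtain $\varphi$, take an odd $\pm1$ square wave that agrees with the sign function on a long interval around $0$. Its Fej\'er means are bounded by $1$ and converge to it almost everywhere, so one of them works by dominated convergence. Note that $\varphi$ depends only on $\gamma$.

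The following lemma is the main technical step. It is proved in Section~\ref{sec:lift}.

\begin{lemma}\label{lem:lift}
Let $\gamma\in(0,1)$, let $K$ be a positive integer, and let $\varphi$ be a real periodic trigonometric polynomial with $|\varphi|\le1$. There is $\alpha>0$ such that the following holds for all large $n$, with $M=Kn$ and $\zeta=e^{-\gamma n/4}$.

For every level-$\lfloor\gamma n\rfloor$ pseudo-expectation $\pE$ on $\{\pm1\}^n$ and every $G\in\R^{M\times n}$ with $\|G\|\le3\sqrt M$, there is a level-$\lfloor\alpha n\rfloor$ pseudo-expectation $\pE'$ on $\{\pm1\}^n\times\{\pm1\}^M$ with
\[
\pE'[y_ix_j]=\frac{\pE[\varphi(t_i(x))\,x_j]}{1+\zeta}\qquad\text{for all }i,j.
\]
\end{lemma}

Thus $\pE'[\Phi^\circ]=Z/(1+\zeta)$, where
\[
Z=\frac1M\sum_{i=1}^M\pE[f_i],\qquad f_i(x)=\varphi(t_i(x))\,\frac{\langle g_i,Px\rangle}{\sqrt n}.
\]
Since $\pE$ is extended to all functions, $Z$ is defined for every $G$.

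\begin{claim}\label{claim:Z}
If $\pE[x^\top Px]=n$, then $\E_G[Z]=\kappa_\varphi$ and $\E_G[Z^2]\le2^n$.
\end{claim}

\begin{proof}
Fix $x\in\{\pm1\}^n$. The variables $t_i(x)$ and $\langle g_i,Px\rangle/\sqrt n$ are jointly Gaussian. The first has variance $1$, the second has variance at most $1$, and their covariance is $x^\top Px/n$. Hence
\[
\E_G[f_i(x)]=\kappa_\varphi\,x^\top Px/n\qquad\text{and}\qquad\E_G[f_i(x)^2]\le1.
\]
The functional $\pE$ is linear on a finite-dimensional space and does not depend on $G$, so it commutes with $\E_G$. This gives the mean. By~\eqref{eq:norm}, each $\pE[f_i]$ has second moment at most $2^n$, and so does their average.
\end{proof}

\subsection{Incorporating Error from Clipping}\label{sec:clip}

For a set $\calR$ of pairs of blocks, let
\[
\err_\calR(x,y)=\frac{k}{M\sqrt n}\sum_{(S,T)\in\calR}\big(\tau_{ST}-\clip(\tau_{ST})\big).
\]
A constant fraction of the terms may be nonzero, so bounding them one at a time is not enough. We show that they cancel, for all strategies at once.

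\begin{lemma}\label{lem:clip}
Fix $\calR$ and $L>0$. With probability at least $1-2e^{-n}$, we have $|\err_\calR(x,y)|\le16\sqrt K/L$ for all $x$ and $y$.
\end{lemma}

\begin{proof}
Fix $x$ and $y$. The number $\tau_{ST}$ is the Frobenius inner product of $GP$ with $y_Sx_T^\top/k$. These matrices have disjoint supports and Frobenius norm at most $1$. So the linear map $G\mapsto\tau=(\tau_{ST})\in\R^Q$ is a contraction, and $\tau$ is a centered Gaussian vector with covariance at most the identity.

Let $F(G)=\sum_{(S,T)\in\calR}(\tau_{ST}-\clip(\tau_{ST}))$. This function is Lipschitz and odd, so it has mean zero. Almost surely,
\[
\|\nabla F\|^2\le\big|\{(S,T):|\tau_{ST}|>L\}\big|\le\|\tau\|^2/L^2.
\]
The Maurey-Pisier inequality~\cite{Pis86} states that a mean-zero Lipschitz function $F$ of independent standard Gaussians satisfies $\E\,e^{\lambda F}\le\E\exp(\pi^2\lambda^2\|\nabla F\|^2/8)$ for all real $\lambda$. Take $\lambda=Lk/(4\sqrt M)$, and put $a=2\lambda^2/L^2=k^2/(8M)\le1/8$. Then
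\[
\E\,e^{\pm\lambda F}\le\E\,e^{a\|\tau\|^2}\le(1-2a)^{-Q/2}\le e^{2aQ}\le e^n.
\]
Therefore $\Pr[|F|>4M/\lambda]\le2e^{n-4M}$. A union bound over the $2^{n+M}$ pairs $(x,y)$ leaves a failure probability of at most $2e^{-n}$. Finally,
\[
\frac{k}{M\sqrt n}\cdot\frac{4M}{\lambda}=\frac{16\sqrt K}{L}.\qedhere
\]
\end{proof}

An inequality that holds for all strategies need not hold for a pseudo-expectation. We therefore apply Lemma~\ref{lem:clip} to pieces of the game on which $\pE'$ is a true distribution.

Let $\alpha$ be given by Lemma~\ref{lem:lift}, and let $d=\lfloor\alpha n\rfloor$. Collect the row blocks into groups of $\lfloor d/(2k)\rfloor\ge\alpha n/(4k)$ blocks, the last group possibly being smaller. Do the same for the column blocks. Each side has at most $h=\lceil8K/\alpha\rceil$ groups. A \emph{rectangle} is the set of pairs $(S,T)$ coming from one row group and one column group. There are at most $h^2$ rectangles, and each involves at most $d$ coordinates of $(x,y)$. Since $\alpha$ does not depend on $L$, we may now set
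\[
L=16h^2\sqrt K/\eta.
\]
Call $G$ \emph{typical} if it satisfies the conclusion of Lemma~\ref{lem:ideal}, and that of Lemma~\ref{lem:clip} for every rectangle. This happens with probability at least $1-(3+2h^2)e^{-n}$.

\begin{claim}\label{claim:clip}
If $G$ is typical, then $|\Phi^\circ-\Phi|\le\eta$ everywhere, and $|\pE'[\Phi^\circ-\Phi]|\le\eta$ for every level-$d$ pseudo-expectation $\pE'$.
\end{claim}

\begin{proof}
The function $\Phi^\circ-\Phi$ is the sum of $\err_\calR$ over the rectangles. Each summand is at most $\eta/h^2$ in absolute value. It also depends on at most $d$ coordinates, so its pseudo-expectation is an average of its values.
\end{proof}

\subsection{Finishing Off}

\begin{proof}[Proof of Lemma~\ref{lem:reduction}]
Let $G$ be typical. Since $\kappa\gamma\ge15\eta$, Lemma~\ref{lem:ideal} and Claim~\ref{claim:clip} give
\begin{equation}\label{eq:true}
\max\Phi\ge\kappa-2\eta\ \text{ if $W$ is satisfiable},\qquad
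\max\Phi\le\kappa-13\eta\ \text{ if $W$ is $\gamma$-far}.
\end{equation}
Now suppose that $\pE$ is given as in the third part. By Claim~\ref{claim:Z} and Cauchy-Schwarz, the atypical matrices contribute at most
\[
\big(2^n(3+2h^2)e^{-n}\big)^{1/2}=o(1)
\]
to $\E_G[Z]$ in absolute value. Hence some typical $G$ has $Z\ge\kappa_\varphi-o(1)$. For this $G$, Lemma~\ref{lem:lift} and Claim~\ref{claim:clip} give
\begin{equation}\label{eq:pseudo}
\pE'[\Phi]\ge\frac{Z}{1+\zeta}-\eta\ge\kappa-3\eta.
\end{equation}
A function of $r$ answers depends on at most $rk$ coordinates. So $\pE'$ is a pseudo-expectation of level $\lfloor\alpha n/k\rfloor$ for the game. By~\eqref{eq:payoff}, all three parts hold with $\theta=\frac12+\sigma(\kappa-13\eta)$ and $\beta=\gamma/(16L)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
For the first part, take $\gamma$ from Lemma~\ref{lem:start}(1), and set $k=\lfloor\log q\rfloor$ and $n=\lfloor(\beta k/\eps)^2\rfloor$. If $\eps$ is below a suitable absolute constant, then $n$ is large and $k\le\sqrt n$. Lemma~\ref{lem:reduction}(3) gives a gap of at least $\beta k/\sqrt n\ge\eps$ at level $\lfloor\alpha n/k\rfloor=\Omega(\log q/\eps^2)$.

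For the second part, take $\gamma$ from Lemma~\ref{lem:start}(2). Given $W\subseteq\R^n$, choose $q$ and $\eps$ such that $k=\lfloor\log q\rfloor\le\sqrt n$ and
\[
\frac{\beta k}{6\sqrt n}\le\eps\le\frac{\beta k}{3\sqrt n}.
\]
This is possible for large $n$ if $q$ is fixed. It is also possible if $\eps\le\beta/6$ is fixed, by taking $k=\lceil3\eps\sqrt n/\beta\rceil$ and $q=2^k$. An estimate of $\val(\calG)$ within $\eps$ then tells whether $W$ is satisfiable or far. We have $\log^2q/\eps^2\le144n/\beta^2$ and $|\calG|=2^{O(\sqrt n)}$. So an algorithm as in the theorem, with $c<\gamma\beta^2/144$, contradicts Lemma~\ref{lem:start}(2).
\end{proof}

\section{Bounds for \mc and \cc}

In this section we prove Theorems~\ref{thm:graphs} and~\ref{thm:rounding}.

\subsection{Sign Matrices}

A \emph{sign matrix} is a symmetric $A\in\{\pm1\}^{N\times N}$ whose diagonal entries are $1$. Let $\opt(A)=\max_{z\in\{\pm1\}^N}z^\top Az$. The form is convex in each coordinate, so $\opt(A)$ is also its maximum over $[-1,1]^N$. In particular, $\opt(A)\ge0$.

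\begin{lemma}\label{lem:sign}
\leavevmode
\begin{enumerate}
\item For every $r\ge1$ there are a sign matrix of order $N=O(r)$ and a level-$r$ pseudo-expectation with $\pE[z^\top Az]\ge\opt(A)+N^{3/2}$.
\item Under Gap-ETH, given a sign matrix $A$ and a number $\theta'$, no randomized algorithm distinguishes $\opt(A)\le\theta'$ from $\opt(A)\ge\theta'+N^{3/2}$ in time $2^{o(N)}$.
\end{enumerate}
\end{lemma}

\begin{proof}
Run the reduction with $k=1$, and let $J_{ij}=\clip((GP)_{ij})/L\in[-1,1]$. Since $\clip$ is odd, $y^\top Jx=(M\sqrt n/L)\,\Phi(x,y)$.

Make $b=\lceil400L^2K/\gamma^2\rceil$ copies of every row index and every column index, so that there are $N=b(M+n)=\Theta(n)$ indices in total. Let $\bar A$ be the symmetric matrix with entry $J_{ij}$ between each copy of row $i$ and each copy of column $j$, and zeros elsewhere. Then $z^\top\bar Az=2b^2\,\bar y^\top J\bar x$, where $\bar y$ and $\bar x$ average $z$ over the copies. The maximum of this form is therefore $2b^2\max_{x,y}y^\top Jx$. A pseudo-expectation in $(x,y)$ gives one of the same level in $z$, by making all copies equal. The gap of $10\eta=\gamma/2$ in~\eqref{eq:true} and~\eqref{eq:pseudo} thus becomes
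\[
b^2\gamma M\sqrt n/L\ge20(bM)^{3/2}\ge7N^{3/2}.
\]

Now draw the entries $A_{uv}=A_{vu}\in\{\pm1\}$ for $u<v$ independently, with means $\bar A_{uv}$. For a fixed $z$, Hoeffding's inequality gives
\[
\Pr\big[\,|z^\top Az-N-z^\top\bar Az|>3N^{3/2}\big]\le2e^{-9N/4}.
\]
The same bound holds when each $z_uz_v$ is replaced by its pseudo-expectation, which is a fixed number in $[-1,1]$. With probability $1-o(1)$, none of these $2^N+1$ events occurs, and a gap of $N^{3/2}$ remains. Both parts now follow from Lemma~\ref{lem:start}. For the first, take $n=O(r)$ large enough that $\lfloor\alpha n\rfloor\ge r$.
\end{proof}

Given a sign matrix $A$, let $V_0=[N]\times\{\pm1\}$. For $u=(i,s)$ and $v=(j,s')$, define $\sgn(u,v)=ss'A_{ij}$. Note that $\sgn(u,u)=1$. For $C\subseteq V_0$, let $z^C_i=\mathbf 1[(i,1)\in C]-\mathbf 1[(i,-1)\in C]$. Then
\begin{equation}\label{eq:double}
\sum_{u,v\in C}\sgn(u,v)=(z^C)^\top Az^C\le\opt(A),
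\end{equation}
where the sum is over ordered pairs, including $u=v$. For $z\in\{\pm1\}^N$, let $C_z=\{(i,z_i):i\in[N]\}$. Its complement in $V_0$ is $C_{-z}$.

\subsection{\mc}

Join $u,v\in V_0$ whenever $\sgn(u,v)=-1$. This graph is $N$-regular on $2N$ vertices. Its adjacency matrix has entries $(1-\sgn(u,v))/2$, so the number of edges leaving $C$ is
\[
N|C|-\frac{|C|^2-(z^C)^\top Az^C}{2}=\frac{N^2-(|C|-N)^2+(z^C)^\top Az^C}{2}.
\]
The cut $C_z$ has value $(N^2+z^\top Az)/2$, and the maximum cut is $(N^2+\opt(A))/2$.

\subsection{\cc}

Let $V=V_0\cup V_+\cup V_-$, where $V_+$ and $V_-$ each have $a=2N$ new vertices. Edges inside $V_0$ are labeled by $\sgn$. Edges between $V_+$ and $V_-$ are negative, and all remaining edges are positive. Extend $\sgn$ to $V$ by these labels, with $\sgn(v,v)=1$. Let $\Gamma=|E^+|+3N-8N^2$.

\begin{lemma}\label{lem:cc}
The clustering $\{V_+\cup C_z,\ V_-\cup C_{-z}\}$ has $\Gamma-z^\top Az$ disagreements. The minimum number of disagreements and the value of the cluster LP both equal $\Gamma-\opt(A)$.
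\end{lemma}

\begin{proof}
Let $\gain(C)=\sum_{u,v\in C}\sgn(u,v)$. A solution $\lambda$ of the cluster LP has $\sum_C\lambda_C|C|=6N$, so its objective value is
\begin{equation}\label{eq:lp}
|E^+|+3N-\frac12\sum_C\lambda_C\,\gain(C).
\end{equation}
Suppose that $C$ has $i$ vertices in $V_+$, $j$ in $V_-$, and $s\le a$ in $V_0$. Then
\[
\gain(C)=(i-j)^2+2(i+j)s+\gain(C\cap V_0).
\]
Both clusters in the statement have gain $a^2+2aN+z^\top Az=8N^2+z^\top Az$. This proves the first assertion.

For the lower bound, put $m=i+j$. We show that every $C$ satisfies
\begin{equation}\label{eq:dual}
\gain(C)\le m\Big(a+\frac{\opt(A)}a\Big)+2as.
\end{equation}
\begin{itemize}
\item Suppose that $m\le a$. Then $(i-j)^2\le ma$. By~\eqref{eq:double},
\[
\gain(C\cap V_0)\le\min\{\opt(A),s^2\}\le\frac ma\opt(A)+\Big(1-\frac ma\Big)s^2\le\frac ma\opt(A)+(a-m)s.
\]
Since $2ms+(a-m)s\le2as$, we obtain~\eqref{eq:dual}.
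\item Suppose that $m=a+t$ with $0<t\le a$. Then $(i-j)^2\le(a-t)^2\le a(a-t)$ and $2ms\le2as+2ta$. So $\gain(C)\le ma+2as+\opt(A)$, which implies~\eqref{eq:dual}.
\end{itemize}
Summing~\eqref{eq:dual} with the weights $\lambda_C$ gives $\sum_C\lambda_C\gain(C)\le2a^2+2\opt(A)+4aN$. By~\eqref{eq:lp}, the LP value is at least $\Gamma-\opt(A)$. An optimal $z$ attains this bound with two clusters.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:graphs}]
On the instances above, each quantity in the theorem is at most $18N^2$. Up to a known additive constant, it equals $\opt(A)/2$ for \mc and $\pm\opt(A)$ in the other cases. The maximum cut is at most $N^2$. So an estimate with relative error $\eps=1/(40\sqrt N)$ determines $\opt(A)$ with error less than $N^{3/2}/2$. The time bound follows from Lemma~\ref{lem:sign}(2).

For the hierarchy, use the cut $C_z$ or the clustering of Lemma~\ref{lem:cc}. Its restriction to $r$ vertices depends on at most $r$ coordinates of $z$. Hence Lemma~\ref{lem:sign}(1) gives a level-$r$ solution that is better than the quantity in question by at least $N^{3/2}/2$. The relative error is $\Omega(1/\sqrt N)=\Omega(1/\sqrt r)$.
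\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:rounding}]
Take the \cc instance and the level-$r$ solution just described. Average the pseudo-expectation with its image under $z\mapsto-z$, which does not change $\pE[z^\top Az]$. Let $y$ be the resulting Sherali-Adams solution, and take $p\in V_+$.

The $+$neighbors of $p$ lie in $V_+$, where $y_{pv}=1$, or in $V_0$, where $y_{pv}=1/2$. Thus $I_p=V_0$. For $u=(i,s)$ and $v=(j,s')$ we have $y_{puv}=\pE[(1+sz_i)(1+s'z_j)]/4$, so
\[
\sum_{u,v\in V_0}\sgn(u,v)\,y_{puv}=\pE[z^\top Az]\ge\opt(A)+N^{3/2}.
\]
By~\eqref{eq:double}, every random $S'\subseteq V_0$ satisfies $\sum_{u,v}\sgn(u,v)\Pr[u,v\in S']\le\opt(A)$. Subtracting and dividing by $|V_0|^2$ shows that the left-hand side of~\eqref{eq:cr} is at least $1/(4\sqrt N)=\Omega(1/\sqrt r)$.
\end{proof}

\section{Details of the Lifting}\label{sec:lift}

In this section we prove Lemma~\ref{lem:lift}. Let $\alpha\in(0,\gamma/4]$ be a constant to be chosen, and set $d=\lfloor\alpha n\rfloor$ and $R=\lceil\gamma n/2\rceil$. For large $n$ we have $d+R\le\lfloor\gamma n\rfloor$.

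Given $x\in\{\pm1\}^n$, let $y_1,\dots,y_M\in\{\pm1\}$ be independent with means $\varphi(t_i(x))$. Define
\[
\calL[f]=\pE\big[\E_{y\mid x}f(x,y)\big].
\]
This is a linear functional on all functions of $(x,y)$. It satisfies $\calL[1]=1$ and $\calL[y_ix_j]=\pE[\varphi(t_i)x_j]$. The inner expectation can have full degree in $x$, so $\calL$ need not be nonnegative on squares. We show that it fails by only an exponentially small amount.

The trigonometric polynomial $1-\varphi^2$ is nonnegative. By the Fej\'er-Riesz theorem, it equals $|\psi|^2$ for a complex trigonometric polynomial $\psi$. Fix constants $\nu$ and $B\ge1$ such that each of $\varphi$ and $\psi$ is a finite sum $\sum_\omega c_\omega e^{\mathrm i\omega t}$ with $|\omega|\le\nu$ and $\sum_\omega|c_\omega|\le B$.

Call a function on $\{\pm1\}^n$ a \emph{wave} if it has the form
\[
x^Ue^{\mathrm i\ell(x)},\qquad\text{where}\quad\ell=\sum_{i\in I}\omega_it_i,\quad|U|,|I|\le d,\quad\omega_i\in[-\nu,\nu].
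\]
Put $s=3\nu\sqrt{\alpha K}\,n$.

\begin{claim}\label{claim:wave}
For every wave $w$ there is a complex polynomial $w^\circ$ of degree at most $d+R$ with $\|w\|_*,\|w^\circ\|_*\le e^s$ and $\|w-w^\circ\|_*\le e^{3s-R}$.
\end{claim}

\begin{proof}
For $x\in\{\pm1\}^n$, Cauchy-Schwarz gives
\[
|\ell(x)|\le\nu\sqrt d\,\frac{\|Gx\|}{\sqrt n}\le\nu\sqrt d\,\|G\|\le s.
\]
Hence $\|\ell\|_*\le s$. Let $w^\circ=x^U\sum_{j<R}(\mathrm i\ell)^j/j!$. By submultiplicativity, both $w$ and $w^\circ$ have norm at most $\sum_js^j/j!=e^s$. Similarly,
\[
\|w-w^\circ\|_*\le\sum_{j\ge R}\frac{s^j}{j!}\le e^{-R}\sum_{j\ge0}\frac{(es)^j}{j!}\le e^{3s-R}.\qedhere
\]
\end{proof}

\begin{claim}\label{claim:square}
Let $F$ be a linear combination of waves whose coefficients have absolute values summing to at most $\mu$. Then $\pE[|F|^2]\ge-2\mu^2e^{4s-R}$.
\end{claim}

\begin{proof}
Obtain $F^\circ$ by replacing each wave $w$ with $w^\circ$. The real and imaginary parts of $F^\circ$ have degree at most $\lfloor\gamma n\rfloor$, so $\pE[|F^\circ|^2]\ge0$. Moreover,
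\[
|F|^2-|F^\circ|^2=(F-F^\circ)\,\overline F+F^\circ\,\overline{(F-F^\circ)}.
\]
By Claim~\ref{claim:wave}, this function has $\|\cdot\|_*$-norm at most $2\mu^2e^{4s-R}$. The claim follows from~\eqref{eq:norm}.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:lift}]
Let $f=\sum_{U,I}c_{U,I}\,x^Uy^I$ be a real multilinear polynomial of degree at most $d$. Write $y_i=\varphi(t_i)+\xi_i$. Given $x$, the variables $\xi_i$ are independent, with mean zero and variance $1-\varphi(t_i)^2=|\psi(t_i)|^2$. Expanding $f$ in the orthogonal products $\prod_{i\in H}\xi_i$ gives
\[
\E_{y\mid x}[f^2]=\sum_{H\subseteq[M]}|F_H(x)|^2,\qquad
F_H=\sum_{U}\sum_{I\supseteq H}c_{U,I}\,x^U\prod_{i\in I\setminus H}\varphi(t_i)\prod_{i\in H}\psi(t_i).
\]
After expanding $\varphi$ and $\psi$, each $F_H$ is a linear combination of waves. The absolute values of its coefficients sum to at most $\mu_H=B^d\sum_U\sum_{I\supseteq H}|c_{U,I}|$.

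Let $D\le(e(K+1)/\alpha)^{\alpha n}$ be the number of multilinear monomials of degree at most $d$ in $n+M$ variables. Each $I$ has at most $2^d$ subsets, so
\[
\sum_H\mu_H^2\le\Big(\sum_H\mu_H\Big)^2\le(2B)^{2d}\Big(\sum_{U,I}|c_{U,I}|\Big)^2\le(2B)^{2d}D\sum_{U,I}c_{U,I}^2.
\]
The last sum equals $\E_{\mathrm{unif}}[f^2]$, the average of $f^2$ over the cube. By Claim~\ref{claim:square},
\[
\calL[f^2]\ge-2(2B)^{2d}D\,e^{4s-R}\;\E_{\mathrm{unif}}[f^2].
\]
We have
\[
\frac1n\ln\big((2B)^{2d}De^{4s}\big)\le2\alpha\ln(2B)+\alpha\ln\frac{e(K+1)}\alpha+12\nu\sqrt{\alpha K}.
\]
The right-hand side tends to $0$ with $\alpha$. Choose $\alpha$ so that it is at most $\gamma/8$. Since $R\ge\gamma n/2$, for large $n$ we get $\calL[f^2]\ge-\zeta\,\E_{\mathrm{unif}}[f^2]$. Therefore
\[
\pE'=\frac{\calL+\zeta\,\E_{\mathrm{unif}}}{1+\zeta},
\]
restricted to polynomials of degree at most $2d$, is a level-$d$ pseudo-expectation. It has the required moments because $\E_{\mathrm{unif}}[y_ix_j]=0$.
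\end{proof}

\section{Details of the Starting Problem}\label{sec:start}

In this section we prove Lemma~\ref{lem:start}. Consider $m$ constraints on $\pm1$ variables, where each variable occurs in at least one and at most $\Delta$ constraints. A literal is a variable or its negation, and $+1$ means true. Each constraint is a clause $\ell_1\vee\ell_2\vee\ell_3$ or a parity constraint $\ell_1\ell_2\ell_3=1$.

For the $j$-th constraint, add coordinates $u_j,w_j,w_j'$ and the equation
\[
\ell_1+\ell_2+\ell_3=
\begin{cases}
u_j+w_j+w_j'&\text{for a clause},\\
u_j+2w_j&\text{for a parity constraint}.
\end{cases}
\]
Add also the equations $u_1=\dots=u_m$. This defines a subspace $W\subseteq\R^n$ with $3m\le n\le6m$. When $u_j=1$ and the literals are $\pm1$, the $j$-th equation has a solution $w_j,w_j'\in\{\pm1\}$ exactly when the constraint holds. So a satisfiable system gives a satisfiable subspace.

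\begin{claim}\label{claim:far}
If every assignment violates at least $\delta m$ constraints, then $\|x-Px\|^2\ge\delta m/(16\Delta)$ for all $x\in\{\pm1\}^n$.
\end{claim}

\begin{proof}
Replacing $x$ by $-x$ if necessary, assume that the common value of the $u$-coordinates of $Px$ is nonnegative. Call a coordinate \emph{bad} if $x$ and $Px$ differ there by at least $1/4$.

Suppose that the $j$-th equation has no bad coordinate. Then $u_j=1$ in $x$. At $x$, the two sides of the equation differ by an even integer of absolute value less than $6/4$, so they are equal. Hence $x$ satisfies the $j$-th constraint. Each coordinate appears in the equations of at most $\Delta$ constraints, so at least $\delta m/\Delta$ coordinates are bad.
\end{proof}

Since $\|Px\|^2=n-\|x-Px\|^2$, the subspace in Claim~\ref{claim:far} is $\gamma$-far for a constant $\gamma>0$. Applying the construction to the formulas of Gap-ETH, and decreasing $\gamma$ if necessary, proves the second part of Lemma~\ref{lem:start}.

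For the first part we use the theorem of Grigoriev~\cite{Gri01} and Schoenebeck~\cite{Sch08}. For a large constant $C$, consider $Cn_0$ random parity constraints, each on three of $n_0$ variables. With probability $1-o(1)$, no assignment satisfies more than a $0.6$ fraction of them, and some pseudo-expectation of level $\Omega(n_0)$ has $\pE[\ell_1\ell_2\ell_3]=1$ for every constraint.

In expectation, a constraint shares a variable with at most $9C$ others. By Markov's inequality, for a large constant $\Delta$, with probability at least $1/2$ at most a tenth of the constraints contain a variable with more than $\Delta$ occurrences. Delete these constraints and all unused variables. Every assignment violates at least a third of what remains, so Claim~\ref{claim:far} applies.

Extend the pseudo-expectation by substituting $u_j=w_j'=1$ and
\[
w_j=\frac{\ell_1+\ell_2+\ell_3-\ell_1\ell_2\ell_3}2.
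\]
This is the majority of the three literals, a $\pm1$-valued polynomial of degree $3$. So the level remains $\Omega(n_0)$. The two sides of the $j$-th equation now differ by $\ell_1\ell_2\ell_3-1$, whose square $2-2\ell_1\ell_2\ell_3$ has pseudo-expectation zero. The equations among the $u_j$ hold identically. Thus the positive semidefinite matrix $\pE[xx^\top]$ vanishes on $W^\perp$, and $\pE[x^\top Px]=\pE[\|x\|^2]=n$.

Finally, to reach any prescribed large dimension, take $n_0$ to be a small constant fraction of it and add unconstrained coordinates, which the pseudo-expectation sets to $1$. This changes $\gamma$ by only a constant factor, and completes the proof of Lemma~\ref{lem:start}.

\end{document}
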